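# The Minimum Number of Ratings under Persuasion Cascades: Matching Worst-Case Bounds for Three or More Rating Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a persuasion cascade, each rating on an $M$-level scale is influenced by up to $N$ preceding ratings. Xie, Zhong, Li, and Lui bounded the resulting product quality estimation error through a matrix inverse and the pseudo spectral gap of a chain with $M^N$ states. This article asks, in the worst case over reading and persuasion behavior: *(1) How many ratings are needed to estimate the long-run average score? (2) How far can that score be from the intrinsic quality?* Let $\rho\in(0,1)$ be the effective persuasion strength, and suppose that every rating level has intrinsic probability at least $a>0$. For $M\ge3$, normalized accuracy $\epsilon\le\rho/12$, and failure probability $\delta\le1/32$, the answer to the first question is $\Theta(V\epsilon^{-2}\ln(1/\delta))$. Here $V$ is an explicit function of $(\rho,a,N)$ and the constants are absolute. The plain average attains this order, and no estimator improves on it. For fixed $\rho$ and $a$, the factor $V$ has order $\sqrt N\,b^{-N}$ with an explicit $b<1$, whereas the earlier bound can require its square. When also $\rho\ge a$, we determine the order of the extra cost of adaptively chosen fake ratings. For the second question we give the exact worst case.

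**Additional Key Words and Phrases:** Online rating systems, persuasion cascades, high-order Markov chains, minimax estimation, coupling

## 1 INTRODUCTION

A rating system estimates the quality of a product by aggregating the opinions of its consumers. With independent opinions, order $\epsilon^{-2}\ln(1/\delta)$ ratings give accuracy $\epsilon$ with probability $1-\delta$. Consumers, however, read recent reviews before posting their own. Xie, Zhong, Li, and Lui [16] modeled the resulting *persuasion cascade* as a high-order Markov chain. Two examples show the range of behavior that their model allows.

*Example 1 (Copying a Review).* A persuaded consumer repeats one of the ratings she has read, chosen uniformly. The ratings are correlated, but copying favors no level.

*Example 2 (Following the Majority).* A persuaded consumer gives the top rating if the last $N$ ratings are mostly positive, and the bottom rating otherwise. A positive or negative phase then sustains itself. The displayed score can look stable while it is still far from its limit.

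The main result of [16] splits the estimation error into a *persuasion error*, which persists in the limit, and an *approximation error*, which comes from having finitely many ratings. Theorem 3 of [16] bounds the former using the inverse of an $M^N\times M^N$ matrix. Theorem 4 of [16] shows that, with probability $1-\delta$, every empirical frequency is within $\epsilon$ of its limit once the number of ratings satisfies

$$i\ge\frac{16(1+1/\nu_{ps})+40\epsilon}{\epsilon^2\nu_{ps}}\ln\frac{\sqrt2MD}{\delta}+N.\tag{1}$$

Here $\nu_{ps}$ is the pseudo spectral gap, and $D\ge1$ measures the initial distance from stationarity. Neither quantity is estimated there, and no lower bound is given.

This leaves three questions: *(1) How do the two errors depend on the parameters of the model? (2) Can any estimator use fewer ratings than the average? (3) How many honest ratings compensate for a fake one?* We answer them in the worst case over reading and persuasion behavior. Our contributions are:

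- For $M\ge3$, $\epsilon\le\rho/12$, and $\delta\le1/32$, we determine the minimum number of ratings up to absolute constants, simultaneously in all parameters (Theorem 4). The lower bound covers every estimator. For $\rho\ge a$, the result includes adaptive fake ratings.
- We prove a mixing bound that combines $N$ overlapping attempts to couple two cascades (Theorem 1). For fixed $\rho$, it gains a factor of order $N$ over the one-block bound that Skórski [13] proved for binary chains. It holds for any number of levels.
- We replace the perturbation bound of [16] by exact worst-case bounds on the persuasion error and the steady-state distribution (Theorem 2).
- For each prescribed intrinsic opinion with positive entries, including $M=2$, we find the exponential growth rate in $N$ of the minimum number of ratings, for small $\epsilon$ and $\delta$ (Theorem 5).

Section 2 describes the model, and Section 3 states the results. Section 4 discusses earlier work. Section 5 contains the proofs, and Section 6 concludes.

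## 2 MODEL ON PRODUCT RATINGS

### 2.1 Ratings Under Persuasion Cascades

**Rating dynamics.** We use the model of [16]. The ratings $R_1,R_2,\dots$ lie in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. The intrinsic collective opinion is a distribution $\alpha$ on $\mathcal M$. A consumer reads the latest $n\in\{0,\dots,N\}$ ratings with probability $\beta_n$. With probability $\gamma<1$, she draws her rating from a distribution $\theta(\cdot)$ determined by what she has read. Otherwise she draws it from $\alpha$. The function $\theta$ is arbitrary, except that it equals $\alpha$ when she has read no actual rating.

The state $S_t$ lists the latest $N$ ratings, padded with zeros, so $S_0=\mathbf 0$. Let $P$ be its transition matrix, and let $s^{[n]}$ denote the last $n$ entries of a state $s$. Define the *effective persuasion strength* $\rho=\gamma(1-\beta_0)$. In state $s$, the next rating has distribution

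$$p_s=(1-\rho)\alpha+\rho w_s,\qquad w_s=\sum_{n=1}^N\frac{\beta_n}{1-\beta_0}\,\theta(s^{[n]}).\tag{2}$$

Every family of distributions $(w_s)$ with $w_{\mathbf 0}=\alpha$ occurs in the model, by taking $\beta_N=1$ and $\gamma=\rho$. We write $e_m$ for the point mass at $m$, and put $q_m=(1-\rho)\alpha+\rho e_m$.

**Definition 1.** For $0<\rho<1$ and $0<a\le1/M$, the class $\mathcal C(\rho,a,N)$ consists of all cascades with reading limit $N$, effective strength $\rho$, and $\min_m\alpha_m\ge a$.

**Estimation errors.** By Theorems 1 and 2 of [16], such a cascade has a unique steady-state distribution $\pi$, supported on $\mathcal M^N$. The empirical distribution $\widehat\alpha_i$ of $R_1,\dots,R_i$ converges almost surely to the one-coordinate marginal $\widehat\alpha_\infty$ of $\pi$. For an aggregation rule $A$, the persuasion error and the approximation error are

$$\epsilon_p=|A(\widehat\alpha_\infty)-A(\alpha)|,\qquad \epsilon_a=|A(\widehat\alpha_i)-A(\widehat\alpha_\infty)|.$$

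Unless stated otherwise, $A(q)=\sum_m m\,q(m)$ is the average scoring rule.

### 2.2 Misbehaving Ratings

**Definition 2.** In an *adaptive $L$-misbehavior*, an attacker sees each rating as it is produced and may overwrite it before the next consumer arrives. The attacker knows the cascade, may randomize, and overwrites at most $L$ ratings.

This includes the misbehavior model of [16], in which the positions and values of the fake ratings are fixed in advance. The case $L=0$ is the honest setting.

### 2.3 The Estimation Problem

**Definition 3.** For a class of cascades, the *minimum number of ratings* $n^*(\epsilon,\delta,L)$ is the least $i$ with the following property. Some estimator based on $R_1,\dots,R_i$ lies within $(M-1)\epsilon$ of $A(\widehat\alpha_\infty)$ with probability at least $1-\delta$, for every cascade in the class and every adaptive $L$-misbehavior.

## 3 ANALYZING THE PERSUASION CASCADE

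We first bound the time that a cascade takes to forget its state. We then bound both errors and give the matching lower bounds. All proofs are in Section 5.

### 3.1 Speed of Convergence

The results are expressed through a distribution $\mu$ on $\{-1,0,1\}$. Put

$$c=(1-\rho)a,\qquad v=\rho+2c,\qquad h=\rho^2/v,$$

$$\mu(-1)=\rho+c,\qquad \mu(0)=1-v,\qquad \mu(1)=c.$$

Note that $h\le\rho\le v\le1$. Define

$$\eta=\sum_{z\in\{-1,0,1\}^N}\min\{\mu^{\otimes N}(z),\mu^{\otimes N}(-z)\},\qquad V=1+\frac v\eta.\tag{3}$$

Thus $\eta/2$ is the Bayes error of distinguishing $\mu$ from its mirror image with $N$ samples and equal priors. We measure the memory of a cascade by

$$\Delta(t)=\max_{s,s'}\|P^t(s,\cdot)-P^t(s',\cdot)\|_{TV},\qquad \tau=\sum_{t\ge0}\Delta(t).$$

**Theorem 1.** *Every cascade in $\mathcal C(\rho,a,N)$ satisfies*

$$\Delta(2N)\le1-\frac{Nh\eta}{98},\qquad \tau\le\frac{196}{h\eta}.$$

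**Remark:** For $M=2$ and $a=1/2$, Skórski [13, Theorem 4] proved $\Delta(N)\le1-\eta$ and showed that equality can hold. That bound gives $\tau\le N/\eta$. Theorem 1 removes the factor $N$ by using two blocks, within which the two cascades may begin to agree at any of $N$ times.

### 3.2 Bounding the Product Quality Estimation Error

**(1) The persuasion error.** Without persuasion, the steady-state distribution is $\alpha^{\otimes N}$.

**Theorem 2.** *Consider a cascade in $\mathcal C(\rho,a,N)$.*

*(i) We have*

$$\|\pi-\alpha^{\otimes N}\|_{TV}\le\|\mathrm{Bin}(N,\rho+c)-\mathrm{Bin}(N,a)\|_{TV},$$

*and some cascade in the class attains equality.*

*(ii) Every rule $A$ that is nondecreasing in the stochastic order satisfies $A(q_1)\le A(\widehat\alpha_\infty)\le A(q_M)$. For each $\alpha$, both ends are attained. For the average scoring rule, the largest possible $\epsilon_p$ is therefore $\rho\max\{A(\alpha)-1,M-A(\alpha)\}$.*

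*(iii) If $\theta$ is the empirical distribution of the ratings read, as in Example 1, then $\widehat\alpha_\infty=\alpha$.*

**Remark:** Part (i) is the exact worst case, in the $\ell_1$ norm, of the quantity bounded in Theorem 3 of [16]. Part (iii) concerns the rule used in the experiments of [16], and explains why the bias averages out there. It is the familiar marginal property of discrete autoregressive processes [9].

**(2) The approximation error.** For $u:\mathcal M\to[0,1]$, write $\langle q,u\rangle=\sum_mq(m)u(m)$.

**Theorem 3.** *Consider a cascade in $\mathcal C(\rho,a,N)$ under any adaptive $L$-misbehavior. Fix $u:\mathcal M\to[0,1]$, $i\ge1$, and $\delta\in(0,1)$, and let $\ell=\ln(4/\delta)$. With probability at least $1-\delta$,*

$$|\langle\widehat\alpha_i-\widehat\alpha_\infty,u\rangle|\le\sqrt{\frac{\ell}{2i}}+7\rho\sqrt{\frac{\tau\ell}{i}}+\frac{L(1+\rho\tau)}{i}\le100\sqrt{\frac{V\ell}{i}}+\frac{200\,vL}{\rho\eta\, i}.\tag{4}$$

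**Remark:** The choice $u(m)=(m-1)/(M-1)$ bounds $\epsilon_a/(M-1)$. Together with Theorem 2, this bounds the total error $|A(\widehat\alpha_i)-A(\alpha)|$. For $L=0$, indicator functions and a union bound show that (1) can be replaced by $i\ge10^4\,V\epsilon^{-2}\ln(4M/\delta)$. We have not optimized the constants.

### 3.3 The Minimum Number of Ratings

The next theorem is our main result.

**Theorem 4.** *Let $M\ge3$, $0<\epsilon\le\rho/12$, $0<\delta\le1/32$, and $L\ge0$. For the class $\mathcal C(\rho,a,N)$,*

$$\max\left\{\frac{V}{1000\,\epsilon^2}\ln\frac1{16\delta},\ \frac{L}{96\,\eta\epsilon}\right\}\le n^*(\epsilon,\delta,L)\le\left\lceil\max\left\{\frac{40000\,V}{\epsilon^2}\ln\frac4\delta,\ \frac{400\,vL}{\rho\eta\epsilon}\right\}\right\rceil.$$

*The average $A(\widehat\alpha_i)$ achieves the upper bound. In particular, if $L=0$ or $\rho\ge a$, then, with absolute constants,*

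$$n^*(\epsilon,\delta,L)=\Theta\left(\frac V{\epsilon^2}\ln\frac1\delta+\frac{L}{\eta\epsilon}\right).$$

**Remark:** To see the size of $V$, let

$$b=\sum_z\sqrt{\mu(z)\mu(-z)}=1-\left(\sqrt{\rho+c}-\sqrt c\right)^2.$$

Le Cam's inequality [14] gives $\eta\ge b^{2N}/2$, and $b\ge1-h$. Hence $V\le9$ whenever $Nh\le1/2$, and honest ratings then cost only a constant factor more than independent ones.

For fixed $\rho$ and $a$, identity (5) below and the local limit theorem give $\eta=\Theta(b^N/\sqrt N)$. With constants depending on $\rho$ and $a$, it follows that

$$n^*(\epsilon,\delta,L)=\Theta\left(\sqrt N\,b^{-N}\left(\frac{\ln(1/\delta)}{\epsilon^2}+\frac L\epsilon\right)\right).$$

For $\rho=0.3$ and $a=0.1$, the base is $1/b\approx1.13$. Doeblin's argument, which waits for $N$ consecutive unpersuaded consumers, gives the base $1/(1-\rho)\approx1.43$.

Even an exact computation of $\nu_{ps}$ would not bring (1) down to this order.

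**Corollary 1.** *If $M\ge3$ and $\eta\le1/4$, some cascade in $\mathcal C(\rho,a,N)$ has $\nu_{ps}\le16\eta$. For this cascade, (1) requires at least $\ln(1/\delta)/(16\eta^2\epsilon^2)$ ratings.*

Theorem 4 allows any $\alpha$ with entries at least $a$. For a prescribed $\alpha$, the growth rate is a Chernoff information.

**Theorem 5.** *Fix $M\ge2$, $\rho\in(0,1)$, and $\alpha$ with positive entries. Let*

$$C=\max_{m\ne m'}\ \max_{0\le x\le1}\ \Big(-\ln\sum_{k}q_m(k)^{1-x}q_{m'}(k)^x\Big).$$

*Consider all cascades with this $\alpha$, this $\rho$, and reading limit $N$. For $0<\epsilon\le\rho/(12M)$, $0<\delta\le1/32$, and $L\ge0$,*

$$n^*(\epsilon,\delta,L)=e^{NC+O(\sqrt N)}\left(\frac{\ln(1/\delta)}{\epsilon^2}+\frac L\epsilon\right),$$

*where the implied constant depends only on $\alpha$ and $\rho$.*

**Summary.** For the average scoring rule, the worst-case persuasion error is linear in $\rho$ and does not depend on $N$. In the range of Theorem 4, with $\rho$ and $a$ fixed, the worst-case number of ratings grows exponentially in $N$, and no other estimator avoids this growth.

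## 4 RELATED WORK

Xie and Lui [15] studied the number of ratings needed when ratings are independent. The cascade model and the error decomposition are due to Xie, Zhong, Li, and Lui [16], who derived (1) from the inequalities of Paulin [12]. Xie et al. [17] later obtained convergence rates when consumers respond linearly to a weighted average of the whole history. Here consumers may respond arbitrarily to a finite window.

For high-order chains with transition probabilities at least $c$, the argument of Han [7] contracts by a factor $1-2c^N$ every $N$ steps. Chazottes, Gallo, and Takahashi [4] prove Gaussian concentration under conditions on the oscillations or variations of the kernel. Block couplings controlled by Hellinger integrals appear in Johansson, Öberg, and Pollicott [10]. The use of noisy majorities to store a bit in such chains goes back to Bramson and Kalikow [3].

The closest probabilistic work is by Skórski [13], who studies the estimation of transition probabilities of binary sources. He identifies the extremal one-block overlap, which is $\eta$ for $M=2$ and $a=1/2$, and determines its order. He also shows that the majority chain crosses between its phases exponentially slowly. Beyond these results, we combine overlapping blocks, treat any number of levels with absolute constants, and obtain matching bounds for estimating the long-run score.

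Several tools in the proofs are established ones. Lemma 1 is a comparison of experiments in the sense of Blackwell [2]. Applying such a comparison step by step is familiar from privacy composition [11]. The upper bound in Theorem 5 uses the principle that feedback does not improve the error exponent for two hypotheses [1, 8]. Theorem 3 uses the Poisson equation, as in [6], together with blocking, as in [12]. The lower bounds use the two-point method [14] and the usual indistinguishability argument of robust statistics.

## 5 PROOFS OF LEMMAS AND THEOREMS

We first state three lemmas. Put $\lambda=(\rho+c)/c$ and $\phi(x)=\min\{1,\lambda^x\}$. Since $\mu(-z)=\lambda^z\mu(z)$, the summand in (3) equals $\mu^{\otimes N}(z)\,\phi(\sum_tz_t)$.

**Lemma 1.** *For any states $s,s'$ there are distributions $K_{s,s'}(\cdot\mid z)$ on $\mathcal M$, for $z\in\{-1,0,1\}$, such that*

$$\sum_z\mu(z)K_{s,s'}(\cdot\mid z)=p_s,\qquad\sum_z\mu(-z)K_{s,s'}(\cdot\mid z)=p_{s'}.$$

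**Proof.** The pair $(p_s,p_{s'})$ is the mixture of the pairs $(q_m,q_{m'})$ with weights $w_s(m)w_{s'}(m')$. By linearity it suffices to treat one such pair. If $m=m'$, take $K(\cdot\mid z)=q_m$. Otherwise take

$$K(\cdot\mid-1)=e_m,\qquad K(\cdot\mid1)=e_{m'},\qquad\mu(0)K(\cdot\mid0)=(1-\rho)\alpha-ce_m-ce_{m'}.$$

The last vector is nonnegative and has mass $\mu(0)$. Both identities follow by substitution. □

**Lemma 2.** *Let $Z_1,\dots,Z_N$ be independent with law $\mu$, and let $T_d=Z_1+\dots+Z_d$. For $1\le d\le N$,*

$$\mathbb P[T_d>-d\rho/2]\le e^{-dh/12},\qquad \mathbb E\big[\phi(T_N)\mathbf 1_{\{T_d\le-d\rho/2\}}\big]\le\eta\, e^{-dh/12}.$$

**Proof.** Put $x=d\rho/2$. The variables $Z_t+\rho$ are centered, are at most $2$, and have variance at most $v$. Bernstein's inequality bounds the first probability by

$$\exp\left(-\frac{x^2}{2(dv+2x/3)}\right)\le e^{-3dh/32}\le e^{-dh/12}.$$

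For the second claim, let $\tilde\mu(z)=\sqrt{\mu(z)\mu(-z)}/b$ and $\psi(y)=\lambda^{-|y|/2}$. A tilde on $\mathbb P$ or $\mathbb E$ means that the steps have law $\tilde\mu$. For every event $E$,

$$\mathbb E[\phi(T_N)\mathbf 1_E]=b^N\,\tilde{\mathbb E}[\psi(T_N)\mathbf 1_E],\qquad\text{and so}\qquad \eta=b^N\,\tilde{\mathbb E}\psi(T_N).\tag{5}$$

It therefore suffices to prove

$$\tilde{\mathbb E}[\psi(T_N)\mathbf 1_{\{T_d\le-x\}}]\le e^{-dh/12}\,\tilde{\mathbb E}\psi(T_N).\tag{6}$$

The law $\tilde\mu$ is symmetric. With $v_0=2\sqrt{c(\rho+c)}\le v$, its probability of a nonzero step is $\tilde v=v_0/(1-v+v_0)\le v$.

*Case $v\le2/3$.* If $f$ is even and nonincreasing in $|y|$, then so is $f^*(y)=\tilde{\mathbb E}f(y+Z_1)$. The inequality $f^*(y)\ge f^*(y+1)$ holds termwise for $y\ge1$, and

$$f^*(0)-f^*(1)=\big(1-\tfrac32\tilde v\big)(f(0)-f(1))+\tfrac12\tilde v\,(f(1)-f(2))\ge0.$$

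Thus $\tilde{\mathbb E}[\psi(T_N)\mid T_d]$ is a nonincreasing function of $|T_d|$. By Chebyshev's association inequality, its covariance with $\mathbf 1_{\{|T_d|\ge x\}}$ is nonpositive. By symmetry, the left side of (6) is then at most $\tilde{\mathbb P}[T_d\le-x]\,\tilde{\mathbb E}\psi(T_N)$. The Bernstein bound above applies to this probability too, and gives (6).

*Case $v>2/3$.* Condition on $|Z_1|,\dots,|Z_N|$. The nonzero steps are now independent fair signs, and $T_d$ has fixed parity. Consider even functions with $f(y)\ge f(y+2)$ for all $y\ge0$. Averaging over a fair sign preserves this property, because

$$f^*(y)-f^*(y+2)=\tfrac12\big(f(y-1)-f(y+3)\big)\ge0\qquad(y\ge0).$$

The association argument therefore applies conditionally. Hoeffding's inequality bounds the conditional probability of $T_d\le-x$ by $e^{-d\rho^2/8}\le e^{-dh/12}$. Averaging over the absolute values gives (6). □

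The third lemma supplies the hard instances. It uses the Bretagnolle–Huber inequality [14]: for any laws $Q,Q'$ and any event $E$,

$$Q(E)+Q'(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')}.$$

**Lemma 3.** *Let $\min_m\alpha_m\ge a$, let $m_+\ne m_-$ be levels with $\alpha_{m_-}\le1/2$, and let $0<\zeta\le1/4$. Put $\bar\eta=1-\|q_{m_+}^{\otimes N}-q_{m_-}^{\otimes N}\|_{TV}$. There are two cascades in $\mathcal C(\rho,a,N)$ with intrinsic opinion $\alpha$ and the following properties.*

*(i) Their limits $\widehat\alpha_\infty$ differ by $\rho\zeta(e_{m_+}-e_{m_-})$.*

*(ii) If a test based on $i$ ratings distinguishes them with error probabilities at most $\delta<1/16$ under every adaptive $L$-misbehavior, then*

$$i\ge\frac{1}{86\,h\zeta^2\bar\eta}\ln\frac1{16\delta}\qquad\text{and}\qquad i\ge\frac{L}{32\rho\zeta\bar\eta}.$$

**Proof.** *Construction.* For a word $x$ of any length, write $q_\pm(x)=\prod_tq_{m_\pm}(x_t)$, and put

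$$Q_r(x)=rq_+(x)+(1-r)q_-(x),\qquad\xi_r(x)=\frac{rq_+(x)}{Q_r(x)}.$$

Cascade $r$ uses $w_s=\xi_r(s)e_{m_+}+(1-\xi_r(s))e_{m_-}$ for $s\in\mathcal M^N$. It uses $w_s=e_{m_+}$ for all other states $s\ne\mathbf 0$.

For $s\in\mathcal M^N$ we have $p_s(m)=Q_r(sm)/Q_r(s)$. Summing $Q_r(sm)$ over the oldest rating shows that $Q_r$ on $\mathcal M^N$ is stationary. Hence $\widehat\alpha_\infty=rq_{m_+}+(1-r)q_{m_-}$. The choices $r=1/2$ and $r=1/2+\zeta$ give (i). We write $\xi,p$ for the first cascade and $\xi',p'$ for the second.

*One step.* Let $o=(1+2\zeta)/(1-2\zeta)$, so that $\xi'=o\xi/(1+(o-1)\xi)$. Then

$$0\le\xi'-\xi\le8\zeta\,\xi(1-\xi),\qquad\frac{(\xi'-\xi)^2}{\xi'(1-\xi')}=\frac{(o-1)^2}{o}\,\xi(1-\xi)\le\frac{64}3\zeta^2\xi(1-\xi).\tag{7}$$

Also $p'_s(m_+)\ge(\rho+c)\xi'$ and $p'_s(m_-)\ge(\rho+c)(1-\xi')$. Bounding KL by $\chi^2$ and using $\rho+c\ge v/2$, we get

$$\mathrm{KL}(p_s\|p'_s)\le\frac{\rho^2(\xi'-\xi)^2}{(\rho+c)\,\xi'(1-\xi')}\le43\,h\zeta^2\,\xi(1-\xi).\tag{8}$$

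*A common start.* Write the first $N+1$ ratings as $(x_0,x,x_N)$, with $x\in\mathcal M^{N-1}$. If $x_0\ne m_-$, then $\xi'(x_0x)\ge\xi(x_0x)\ge\xi(x)$. So under both cascades, the law of these ratings dominates the measure

$$\kappa(x_0,x,x_N)=\alpha_{x_0}\mathbf 1_{\{x_0\ne m_-\}}\,q_+(x)\,\xi(x)\,q_+(x_N).$$

By Cauchy–Schwarz, $\sum_xq_+(x)\xi(x)=\sum_xq_+^2/(q_++q_-)\ge1/2$. Thus $\kappa$ has mass at least $1/4$. After normalization, it gives $S_{N+1}$ a law bounded by $2q_+\le4Q_{1/2}$.

Let $\mathsf Q$ and $\mathsf Q'$ be the laws of the rating sequence obtained by starting from normalized $\kappa$ and continuing with the respective cascade. The true laws dominate $\mathsf Q/4$ and $\mathsf Q'/4$. By stationarity, the law of $S_t$ under $\mathsf Q$ remains bounded by $4Q_{1/2}$. For $t\ge N+1$ this gives

$$\mathbb E_{\mathsf Q}\big[\xi(S_t)(1-\xi(S_t))\big]\le2\sum_{s\in\mathcal M^N}\frac{q_+(s)q_-(s)}{q_+(s)+q_-(s)}\le2\bar\eta.\tag{9}$$

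*Honest ratings.* By the chain rule, (8), and (9), the divergence between $\mathsf Q$ and $\mathsf Q'$ on the first $i$ ratings is at most $86\,ih\zeta^2\bar\eta$. The test errs with probability at most $4\delta$ under each of these laws. Hence $8\delta\ge\frac12\exp(-86\,ih\zeta^2\bar\eta)$, which is the first bound.

*Misbehaving ratings.* Attack the second cascade from time $N+2$ on. In state $s$, overwrite a rating $m_+$ by $m_-$ with probability $\rho(\xi'(s)-\xi(s))/p'_s(m_+)$. The posted rating then has law $p_s$. With an unlimited budget and the start given by normalized $\kappa$, the posted sequence has law $\mathsf Q$. By (7) and (9), the expected number of overwrites by time $i$ is at most $16\,i\rho\zeta\bar\eta$.

Suppose that $i<L/(32\rho\zeta\bar\eta)$. By Markov's inequality, at most $L$ overwrites occur with probability at least $1/2$. Let $\mathsf Q^\circ\le\mathsf Q$ be the subprobability law of the first $i$ posted ratings on this event. The unattacked first cascade dominates $\mathsf Q^\circ/4$. So does the second cascade under the attack stopped after $L$ overwrites. The two error probabilities therefore sum to at least $1/8>2\delta$, a contradiction. □

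**Proof of Theorem 1:** Fix states $s,s'$. Let $\mathsf P$ and $\mathsf P'$ be the laws of the next $2N$ ratings from these states. Write $s\cdot x$ for the state reached from $s$ by appending the word $x$.

*Step 1: The coupling attempts.* For $0\le j<N$, define a measure $\Gamma_j$ of mass $\eta$ on pairs $(x,y)\in\mathcal M^{2N}\times\mathcal M^{2N}$ as follows.

1. Draw $x_{1:j}$ and $y_{1:j}$ independently from $\mathsf P$ and $\mathsf P'$.
2. Independently, give $z=(z_{j+1},\dots,z_{j+N})$ the weight $\min\{\mu^{\otimes N}(z),\mu^{\otimes N}(-z)\}$.
3. For $j<t\le j+N$, draw the common value $x_t=y_t$ from $K^j_t(\cdot\mid z_t)$. Here $K_t^j$ is the kernel of Lemma 1 for the states $s\cdot x_{1:t-1}$ and $s'\cdot(y_{1:j}\,x_{j+1:t-1})$.
4. The two states now coincide. Continue the chain with $x_t=y_t$ until time $2N$.

The measure $\Gamma=\sum_j\Gamma_j$ has mass $N\eta$, and is supported on pairs with the same final state. Write its marginals as $F\mathsf P$ and $F'\mathsf P'$. We claim that

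$$\mathbb E_{\mathsf P}F^2\le49N\eta/h,\qquad\mathbb E_{\mathsf P'}F'^2\le49N\eta/h.\tag{10}$$

The weights are invariant under $z\mapsto-z$, and this map exchanges the two identities of Lemma 1. So it suffices to treat $F$.

*Step 2: All attempts on one probability space.* Let $X\sim\mathsf P$ and $Y\sim\mathsf P'$ be independent, and evaluate the kernels $K_t^j$ at $(X,Y)$. Given $(X,Y)$, draw independent variables $Z^j_t$, for $0\le j<N$ and $j<t\le j+N$, with

$$\mathbb P[Z^j_t=z\mid X,Y]=\frac{\mu(z)K^j_t(X_t\mid z)}{p_{s\cdot X_{1:t-1}}(X_t)}.\tag{11}$$

These probabilities sum to one by Lemma 1. Let $f_j=\phi(\sum_tZ^j_t)$. In the product $\mathsf P(x)\,\mathbb E[f_j\mid X=x]$, the denominators in (11) cancel the factors of $\mathsf P(x)$ at times $j+1,\dots,j+N$. What remains is the first marginal of $\Gamma_j$. Therefore

$$F(X)=\mathbb E\Big[\sum_jf_j\ \Big|\ X\Big].$$

Let $\mathcal F_t$ be generated by $Y$, $X_{1:t}$, and all the variables $Z^j_{t'}$ with $t'\le t$. Given $\mathcal F_{t-1}$, the kernel $K^j_t$ is fixed and $X_t$ has law $p_{s\cdot X_{1:t-1}}$. Averaging (11) over $X_t$ shows that $Z^j_t$ has conditional law $\mu$. Thus, for each $j$, the variables $Z^j_t$ are i.i.d. with law $\mu$ and independent of $\mathcal F_j$. In particular, $\mathbb E[f_j\mid\mathcal F_j]=\eta$.

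*Step 3: Different attempts rarely overlap.* Let $k=j+d<N$ with $d\ge1$, and consider the event

$$E=\{Z^j_{j+1}+\dots+Z^j_{k}\le-d\rho/2\}\in\mathcal F_k.$$

Since $0\le f_j,f_k\le1$, Lemma 2 gives

$$\mathbb E[f_jf_k]\le\mathbb E[f_j\mathbf 1_E]+\mathbb E[f_k\mathbf 1_{E^c}]=\mathbb E[f_j\mathbf 1_E]+\eta\,\mathbb P[E^c]\le2\eta e^{-dh/12}.$$

This estimate needs no information about the joint law of $Z^j_t$ and $Z^k_t$. Jensen's inequality now yields

$$\mathbb E_{\mathsf P}F^2\le\mathbb E\Big(\sum_jf_j\Big)^2\le N\eta\Big(1+4\sum_{d\ge1}e^{-dh/12}\Big)\le N\eta\Big(1+\frac{48}h\Big).$$

As $h\le1$, this proves (10).

*Step 4: A valid coupling.* On the support of $\Gamma$, put $\Gamma^*(x,y)=\Gamma(x,y)/(F(x)+F'(y))$. Its marginals are bounded by $\mathsf P$ and $\mathsf P'$, so it can be completed to a coupling of these laws. By Cauchy–Schwarz and (10), its mass is at least

$$\frac{(N\eta)^2}{\sum_{x,y}\Gamma(x,y)(F(x)+F'(y))}=\frac{(N\eta)^2}{\mathbb E_{\mathsf P}F^2+\mathbb E_{\mathsf P'}F'^2}\ge\frac{Nh\eta}{98}.$$

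The final states agree on the support of $\Gamma^*$, which gives the bound on $\Delta(2N)$. Finally, $\Delta$ is submultiplicative and at most one, so $\tau\le2N/(1-\Delta(2N))\le196/(h\eta)$. □

**Proof of Theorem 2:** (i) Draw a state from $\pi$, and convert $N$ input bits successively into ratings. In state $s$, the bit $1$ produces a rating from $w_s$, and the bit $0$ produces one from the distribution $(\alpha-aw_s)/(1-a)$. A Bernoulli$(a)$ bit gives the law $\alpha$, while a Bernoulli$(\rho+c)$ bit gives $p_s$. Independent bits of these two kinds therefore produce words with laws $\alpha^{\otimes N}$ and $\pi$, respectively.

The bound follows from data processing, since the number of ones is sufficient for the two bit laws. If $\alpha_m=a$ and $w_s=e_m$ for all $s\ne\mathbf 0$, then counting the occurrences of $m$ gives equality.

(ii) Stationarity and (2) give

$$\widehat\alpha_\infty=(1-\rho)\alpha+\rho\bar w,\qquad\bar w=\sum_s\pi(s)w_s.\tag{12}$$

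So $\widehat\alpha_\infty$ lies between $q_1$ and $q_M$ in the stochastic order. The choices $w_s=e_1$ and $w_s=e_M$, for $s\ne\mathbf 0$, attain the two ends.

(iii) Every coordinate of a stationary state has law $\widehat\alpha_\infty$, so $\bar w=\widehat\alpha_\infty$. Now apply (12) and $\rho<1$. □

**Proof of Theorem 3:** Let $R_t^\circ$ be the $t$-th rating before any overwrite, and let $S_t^\circ=S_{t-1}\cdot R_t^\circ$. Put $g(s)=\langle w_s-\bar w,u\rangle$ and $G=\sum_{t=0}^{i-1}g(S_t)$. By (12),

$$i\langle\widehat\alpha_i-\widehat\alpha_\infty,u\rangle=\sum_{t=1}^i\big(u(R_t)-u(R_t^\circ)\big)+\sum_{t=1}^i\big(u(R^\circ_t)-\langle p_{S_{t-1}},u\rangle\big)+\rho G.$$

The first sum is at most $L$ in absolute value. The second is a martingale whose increments have conditional range at most one. By the Azuma–Hoeffding inequality, its absolute value is at most $\sqrt{i\ell/2}$ with probability at least $1-\delta/2$. It remains to show that, with probability at least $1-\delta/2$,

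$$|G|\le L\tau+7\sqrt{i\tau\ell}.\tag{13}$$

If $(L+1)\tau>i$, then $|G|\le i\le L\tau+\min\{i,\tau\}$, and (13) holds. Assume therefore that $(L+1)\tau\le i$.

The function $g$ has $\pi$-mean zero and oscillation at most one. Hence $H=\sum_{t\ge0}P^tg$ converges, has oscillation at most $\tau$, and satisfies $H-PH=g$. The variables

$$D_t=H(S_t^\circ)-PH(S_{t-1})=H(S_t^\circ)-H(S_{t-1})+g(S_{t-1})$$

are martingale differences. Telescoping gives $|G-\sum_{t\le i}D_t|\le(L+1)\tau$.

Divide $1,\dots,i$ into blocks. End a block when it reaches length $\lceil\tau\rceil$, when a rating is overwritten, or at time $i$. The endpoints are bounded stopping times, and there are at most $i/\tau+L+1\le2i/\tau$ blocks. Within a block the $H$ terms telescope. Since $\tau\ge1$, the sum of the $D_t$ over a block is at most $\tau+\lceil\tau\rceil\le3\tau$ in absolute value.

By optional stopping, the block sums, padded with zeros, are martingale differences. Thus

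$$\mathbb P\Big[\Big|\sum_{t\le i}D_t\Big|>6\sqrt{i\tau\ell}\Big]\le2e^{-\ell}=\delta/2.$$

As $\tau\le\sqrt{i\tau\ell}$, this proves (13) and the first inequality in (4). The second inequality follows from $\rho^2\tau\le196\,v/\eta$, which is Theorem 1. □

**Proof of Theorem 4:** For the upper bound, apply Theorem 3 with $u(m)=(m-1)/(M-1)$, and make each of the last two terms in (4) at most $\epsilon/2$.

For the lower bound, suppose that an estimator meets Definition 3 with $i$ ratings. It distinguishes, with error probabilities at most $\delta$, any two cascades whose long-run scores differ by at least $3(M-1)\epsilon$.

First take $\alpha_1=\alpha_M=a$, and spread the remaining mass equally over the other levels. This is allowed because $M\ge3$ and $a\le1/M$. Apply Lemma 3 with $m_+=M$, $m_-=1$, and $\zeta=3\epsilon/\rho$. The middle levels have likelihood ratio one, and merging them turns $q_M$ and $q_1$ into $\mu$ and its mirror image. Hence $\bar\eta=\eta$, and

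$$i\ge\frac{v}{774\,\eta\epsilon^2}\ln\frac1{16\delta},\qquad i\ge\frac L{96\,\eta\epsilon}.\tag{14}$$

Next take $\alpha$ uniform, and compare $w_s=\alpha$ with

$$w'_s(m)=\frac1M\Big(1+\frac{12\epsilon}\rho\operatorname{sgn}\big(m-\tfrac{M+1}2\big)\Big),\qquad s\ne\mathbf 0.$$

The long-run scores differ by $12\epsilon\lfloor M^2/4\rfloor/M\ge3(M-1)\epsilon$. The $\chi^2$ bound gives $\mathrm{KL}(p'_s\|p_s)\le144\epsilon^2$. By the Bretagnolle–Huber inequality, $144\,i\epsilon^2\ge\ln(1/(4\delta))$. Combining this with (14) gives $918\,i\epsilon^2\ge V\ln(1/(16\delta))$.

For the last assertion, the logarithms $\ln(1/(16\delta))$, $\ln(1/\delta)$, and $\ln(4/\delta)$ are within absolute factors of each other when $\delta\le1/32$. Also, $\rho\ge a$ implies $v\le3\rho$. □

**Proof of Corollary 1:** By definition [12], $\nu_{ps}=\max_{k\ge1}(1-\|P^k\|^2)/k$, where the norm is taken on mean-zero functions in $L^2(\pi)$. Take the cascade with $r=1/2$ used for (14), run it in stationarity, and let $\sigma=2\xi-1$. We have $\mathbb E[\xi(1-\xi)]\le\eta/2$. So $\sigma$ has mean zero and $\|\sigma\|^2\ge1-2\eta\ge1/2$.

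Any $N+1$ consecutive ratings can be generated by choosing a fair sign $B$ and sampling independently from $q_{m_B}$. For each of the two states $S$ contained in this word, $\mathbb E|\sigma(S)-B|=4\,\mathbb E[\xi(1-\xi)]\le2\eta$. Hence $\mathbb E|\sigma(S_1)-\sigma(S_0)|\le4\eta$. The triangle inequality and $|\sigma|\le1$ then give $\mathbb E(\sigma(S_k)-\sigma(S_0))^2\le8k\eta$.

It follows that $\mathbb E[\sigma P^k\sigma]\ge\|\sigma\|^2-4k\eta$, and so $\|P^k\|\ge1-8k\eta$. Thus $\nu_{ps}\le16\eta$. The right side of (1) is at least $16\epsilon^{-2}\nu_{ps}^{-2}\ln(1/\delta)$, which gives the second claim. □

**Proof of Theorem 5:** Take $a=\min_m\alpha_m$. For the lower bound, choose a pair of levels attaining $C$, labeled so that $\alpha_{m_-}\le1/2$. The minimum of two positive numbers is at most any weighted geometric mean of them, so $\bar\eta\le e^{-NC}$. Now apply Lemma 3 with $\zeta=3(M-1)\epsilon/\rho\le1/4$. The two long-run scores differ by at least $3(M-1)\epsilon$, and the lower bound follows.

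For the upper bound, we use the following fact [5, Section 11.9]. For two distributions with full support, the optimal normalized geometric mixture has KL divergence to each of them equal to their Chernoff information. So for all $m,m'$ there is a distribution $\nu_{m,m'}$ whose divergences to $q_m$ and to $q_{m'}$ are both at most $C$. By joint convexity of KL, the mixture

$$\nu_{s,s'}=\sum_{m,m'}w_s(m)w_{s'}(m')\,\nu_{m,m'}$$

has divergence at most $C$ to both $p_s$ and $p_{s'}$.

Starting from any two states, append the same $N$ ratings to both, drawing each rating from the current $\nu_{s,s'}$. Let $\mathsf R$ be the law of this word, and let $\mathsf P,\mathsf P'$ be the laws of the next $N$ ratings of the cascade from the two states. For any distribution $\nu$,

$$\sum_m\nu(m)\ln^2\frac{\nu(m)}{p_s(m)}\le1+\ln^2c,$$

because $p_s(m)\ge c$ and $x\ln^2x\le1$ on $[0,1]$. Under $\mathsf R$, each of $\ln(\mathsf R/\mathsf P)$ and $\ln(\mathsf R/\mathsf P')$ is therefore at most $NC$ plus a centered martingale of variance at most $N(1+\ln^2c)$.

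By Chebyshev's inequality, with $\mathsf R$-probability at least $1/2$ both are at most $\Lambda=NC+2\sqrt{N(1+\ln^2c)}$. Thus $\sum_x\min\{\mathsf P(x),\mathsf P'(x)\}\ge e^{-\Lambda}/2$. This gives $\Delta(N)\le1-e^{-\Lambda}/2$ and $\tau\le2Ne^\Lambda$. The first inequality in (4) completes the proof. □

## 6 CONCLUSION

For scales with at least three levels, $\epsilon\le\rho/12$, and $\delta\le1/32$, we determined the worst-case number of honest ratings needed to estimate the long-run score of a persuasion cascade, up to absolute constants. The average scoring rule attains this order. For $\rho\ge a$, it also attains the optimal order under adaptive misbehavior. We further obtained the exact worst-case persuasion error.

Three refinements are not settled here. For a prescribed $\alpha$, Theorem 5 leaves the subexponential factor open. Our lower bounds choose the reading distribution $\beta$, so a prescribed $\beta$ may allow fewer ratings. Finally, the lower bound for fake ratings uses an adaptive attacker, and attacks fixed in advance may cost less.

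## REFERENCES

[1] E. R. Berlekamp. 1964. *Block Coding with Noiseless Feedback*. Ph.D. dissertation, MIT.

[2] D. Blackwell. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

[3] M. Bramson and S. Kalikow. 1993. Nonuniqueness in g-functions. *Israel Journal of Mathematics* 84, 153–160.

[4] J.-R. Chazottes, S. Gallo, and D. Takahashi. 2020. Optimal Gaussian concentration bounds for stochastic chains of unbounded memory. arXiv:2001.06633.

[5] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[6] P. W. Glynn and D. Ormoneit. 2002. Hoeffding's inequality for uniformly ergodic Markov chains. *Statistics & Probability Letters* 56, 143–146.

[7] L. Han. 2026. Marginal stationary distributions and convergence rates of higher order Markov chains. arXiv:2607.12303.

[8] M. Hayashi. 2009. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory* 55, 3807–3820.

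[9] P. A. Jacobs and P. A. W. Lewis. 1983. Stationary discrete autoregressive-moving average time series generated by mixtures. *Journal of Time Series Analysis* 4, 19–36.

[10] A. Johansson, A. Öberg, and M. Pollicott. 2012. Unique Bernoulli g-measures. *Journal of the European Mathematical Society* 14, 1599–1615.

[11] P. Kairouz, S. Oh, and P. Viswanath. 2015. The composition theorem for differential privacy. In *Proceedings of the 32nd International Conference on Machine Learning*.

[12] D. Paulin. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability* 20, 79, 1–32.

[13] M. Skórski. 2026. Learning finite-memory binary sources. arXiv:2610.40845.

[14] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[15] H. Xie and J. C. S. Lui. 2015. Mathematical modeling and analysis of product rating with partial information. *ACM Transactions on Knowledge Discovery from Data* 9, 4, Article 26.

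[16] H. Xie, M. Zhong, Y. Li, and J. C. S. Lui. 2021. Understanding persuasion cascades in online product rating systems: Modeling, analysis, and inference. *ACM Transactions on Knowledge Discovery from Data* 15, 3, Article 36.

[17] H. Xie, M. Zhong, D. Lian, Z. Wang, and E. Chen. 2024. Analytical and empirical study of herding effects in recommendation systems. arXiv:2408.10895.
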